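# When is nonparametric posterior learning Bayesian? Total variation bounds and a sharp threshold for multi-slice emission tomography

Claude

*Autonomous unpublished manuscript*

Nonparametric posterior learning (NPL) samples images by maximizing a Poisson likelihood with random Gamma weights. We ask whether its output is the posterior of some prior on images when the number $p$ of pixels grows with the expected number $N$ of photons. Consider NPL without penalty or pseudo-data, a correctly specified model, and pixel values bounded away from zero and infinity. For well-conditioned designs, binned or list-mode, we prove that NPL is within expected total variation $O(p^{3/2}/N)$ of the posterior for a truncated square of Jeffreys' prior. This goes beyond the range $p\ll N^{1/2}$ of Gaussian approximation. The exponent is sharp. For stacks of identical slices with growing exposure, under a generic condition, the distance from NPL to the posterior of *every* prior tends to one when $p\gg N^{2/3}$. Finally, for a prescribed Gamma prior with shapes above one, and arbitrary design and data, we give a corrected sampler whose error is bounded in terms of leverages alone. An accept–reject step makes it exact.

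## 1 The prior behind nonparametric posterior learning

In [GBD] an image is sampled in two stages. One draws a Gamma process with shape $Y+\theta\Lambda_M$, where $Y$ is the sinogram and $\Lambda_M$ is a pseudo-sinogram, and then reconstructs from this draw by penalized maximum likelihood. The method was introduced as a substitute for slowly mixing posterior samplers, and its theory in [GBD] concerns a fixed number of pixels. The erratum [E] finds that the underlying prior misbehaves in the infinite-dimensional limit, and recommends testing any prior by letting the dimension grow.

The prior of NPL is placed on sinograms, but its draws are used like posterior samples of the image. We therefore apply the test of [E] in image space. Is there a prior on images whose posterior NPL reproduces, and up to what dimension?

In fixed dimension and for regular, correctly specified models, the weighted likelihood bootstrap agrees with the posterior to first order, because both are asymptotically Gaussian [NR]. Higher-order expansions are studied in [P], and posterior limits at the boundary in [BG]. The idea of a squared Jeffreys prior goes back to the discussion of special models in [NR]. In growing dimension Gaussian approximation requires $p^2\ll N$ in general; see [K] and Section 1.3. Posteriors can be approximated beyond that range by polynomial transformations of Gaussians [KK], but this says nothing about the bootstrap. We know of no earlier total variation comparison of the bootstrap with a posterior beyond that range for a general design, and no lower bound there against all priors.

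Several of our tools are borrowed. Computing the density of a randomized optimizer from its optimality conditions is the approach of [BSHL, EDA] for Gaussian perturbations. Adding leverages to counts is familiar from bias reduction [F]. Section 4 uses the Ball–Barthe determinant inequality [B].

### 1.1 Notations and preliminaries

**Poisson model.** Let $(Z,dz)$ be the space of registration channels. It is finite for binned data and may be continuous for list-mode data. Let $a:Z\to\mathbb R^p_+$ and $r:Z\to\mathbb R_+$ be integrable and nowhere both zero. An image $\lambda\in\mathbb R_+^p$ has intensity and Fisher information

$$\Lambda_\lambda(z)=a(z)\cdot\lambda+r(z),\qquad \mathcal I(\lambda)=t\int \frac{aa^T}{\Lambda_\lambda}\,dz .$$

We observe the Poisson process $Y=\sum_k\delta_{z_k}\sim PP(t\Lambda_{\lambda_*}dz)$, and put $N=t\int\Lambda_{\lambda_*}dz$. The posterior of a prior $\rho$ is $\Pi_\rho(\cdot|Y)$.

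**NPL.** We write $\Gamma(\alpha)$ for the Gamma law with shape $\alpha$ and unit scale, with $\Gamma(0)=\delta_0$. With $\theta=0$ and no penalty, an NPL draw is

$$\lambda_b\in\arg\min_{\lambda\ge0}\Big\{t\int\Lambda_\lambda\,dz-\sum_kE_k\log\Lambda_\lambda(z_k)\Big\},\qquad E_k\overset{iid}\sim\Gamma(1).$$

Ties are broken by any measurable rule. The law of $\lambda_b$ given $Y$ is $\mathrm{NPL}(\cdot|Y)$.

**Conventions.** Total variation $\mathrm{TV}$ takes values in $[0,1]$, and is set to $1$ when a posterior is undefined. The symbols $\|\cdot\|$ and $\|\cdot\|_F$ denote operator and Frobenius norms, and $\preceq$ is the semidefinite order. Constants $C$ are absolute unless stated otherwise.

### 1.2 Main results

#### 1.2.1 A prior that reproduces NPL

**Theorem 1.1.** *Let $\Theta\ge1$ and $\lambda_*\in[1/\Theta,\Theta]^p$, and let $\mathcal I(\lambda_*)$ be invertible. Put*

$$v=\max_j\frac{(\mathcal I(\lambda_*)^{-1})_{jj}}{\lambda_{*j}^2},\qquad \rho_0(d\lambda)\propto\det\mathcal I(\lambda)\,\mathbf 1_{[1/(2\Theta),\,2\Theta]^p}(\lambda)\,d\lambda .$$

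*Then, with a constant depending only on $\Theta$,*

$$\mathbb E\,\mathrm{TV}\big(\mathrm{NPL}(\cdot|Y),\Pi_{\rho_0}(\cdot|Y)\big)\le C_\Theta\,v\sqrt p .$$

Here $v$ is the largest relative Cramér–Rao variance of a pixel. We call a sequence of designs *well-conditioned* if $v=O(p/N)$, as in direct imaging. The bound is then $O(p^{3/2}/N)$. There is no condition on the number of channels or on the counts per channel.

#### 1.2.2 Beyond the threshold no prior does

Consider a scanner that acquires $m$ slices separately. Every slice has the same image $\mu\in(0,\infty)^k$, the same nonnegative $d\times k$ system matrix $A$ with nonzero rows $a_i$, and the same detector efficiencies $\nu\in(0,\infty)^d$. The data are independent counts

$$Y_{l,i}\sim \mathrm{Pois}(t\,\nu_i\,a_i\cdot\mu),\qquad l\le m,\ i\le d .$$

All $p=km$ pixels are unknown parameters, and NPL reconstructs each slice separately.

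**Theorem 1.2.** *Let $A$ have rank $k$ and more than $k$ pairwise non-proportional rows. For Lebesgue-almost every $(\nu,\mu)$, as $t\to\infty$ with $m=m(t)$,*

$$\inf_\rho\ \mathbb E\,\mathrm{TV}\big(\mathrm{NPL}(\cdot|Y),\Pi_\rho(\cdot|Y)\big)\longrightarrow\begin{cases}0,& p/N^{2/3}\to0,\\ 1,& p/N^{2/3}\to\infty.\end{cases}$$

*The infimum is over all $\sigma$-finite measures on $\mathbb R_+^p$.*

The prior may thus couple the slices, be singular or improper, and depend on $t$ and on the true image. Some condition on $A$ is needed. For diagonal $A$ and positive counts, NPL is exactly the posterior of $\prod_j d\lambda_j/\lambda_j$.

#### 1.2.3 Sampling with a prescribed prior

Now fix the data, with no assumption on their origin. Let $s_i(\lambda)=a_i\cdot\lambda+r_i$ and $y_i\ge0$ for $i\le d$, let $c\in\mathbb R^p$, and consider

$$\Pi(d\lambda)\propto e^{-c\cdot\lambda}\prod_is_i(\lambda)^{y_i}\,d\lambda\quad\text{on }\ \Omega=\{\lambda: s_i(\lambda)>0\ \forall i\}. \tag{1}$$

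Assume that the density has a mode $\hat\lambda\in\Omega$ at which $H=\sum_i y_ia_ia_i^T/s_i(\hat\lambda)^2$ is invertible.

Independent Gamma priors with shapes $\alpha_j>1$ give such a posterior, through extra rows $s=\lambda_j$ with $y=\alpha_j-1$. The assumption on the mode is then automatic, even if the design has a kernel. Define the leverages and their summaries by

$$h_i=\frac{a_i^TH^{-1}a_i}{s_i(\hat\lambda)^2},\qquad h=\max_ih_i,\qquad\kappa=\sum_i(1+y_i)h_i^2 .$$

They satisfy $y_ih_i\le1$ and $\sum_i y_ih_i=p$. The corrected sampler is

$$w_i\sim\Gamma\big(y_i(1+h_i)\big)\ \text{independently},\qquad \lambda_b=\arg\min_{\lambda\in\overline\Omega}\Big\{c\cdot\lambda-\sum_iw_i\log s_i(\lambda)\Big\}. \tag{2}$$

**Theorem 1.3.** *Under the assumption on the mode, the following hold.*

*(i) The law of $\lambda_b$ in (2) is within total variation $C\sqrt{h\kappa}$ of $\Pi$. If $y_{\min}=\min_iy_i\ge1$, the distance is at most $Ch\sqrt p\le C\sqrt p/y_{\min}$.*

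*(ii) Reject $\lambda_b$ if it lies on $\partial\Omega$, and otherwise accept it with probability*

$$\omega=\frac{\det H}{\det\sum_iw_ia_ia_i^T/s_i(\lambda_b)^2}\ \prod_{i:\,y_i>0}\Big(\frac{w_i\,s_i(\hat\lambda)^2}{y_i\,s_i(\lambda_b)^2}\Big)^{y_ih_i}.$$

*Then $\omega\le1$, and accepted draws have exactly the law $\Pi$. If $y_{\min}\ge2$, the acceptance rate is at least $\exp(-Cp/y_{\min})$.*

### 1.3 Interpretation in emission tomography

**The agreement is not a Gaussian effect.** Take direct imaging with $\lambda_*=(1,\dots,1)$ and $N^{1/2}\ll p\ll N^{2/3}$. Under NPL, the sum of cubes of the standardized pixels has mean of order $p/\sqrt t$ and standard deviation of order $\sqrt p$. Since $p\gg t$, this separates NPL from the Gaussian law with the same mean and covariance.

The choice of prior also matters in this range. The flat and Jeffreys priors shift the total activity by $p$ and $p/2$ photons, against a standard deviation of order $\sqrt N$.

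**Where the exponent comes from.** Informally, the prior implied by NPL depends on the data through the residuals of the fit. Per pixel, the residual noise and the posterior spread are each of relative size $(p/N)^{1/2}$. Their product accumulates in quadrature over $p$ pixels and gives $p^{3/2}/N$. A prior cannot depend on the residuals, so it cannot absorb this term.

**The condition $h\kappa\to0$ cannot be improved in order.** Take $m$ slices with rows $\lambda_1,\lambda_2,\lambda_1+\lambda_2$, counts $n\ge1$ in each row, and $c=(1,1)$. Then $h_1=h_2=5/(6n)$ and $h\kappa\asymp m/n^2$. The ratio $f=\lambda_1/(\lambda_1+\lambda_2)$ is $\mathrm{Beta}(n+\frac56,n+\frac56)$ under (2) and $\mathrm{Beta}(n+1,n+1)$ under $\Pi$. The means of $n\sum_l(f_l-\frac12)^2$ differ by order $m/n$, while its standard deviations are $O(\sqrt m)$. Hence the distance tends to one when $h\kappa\to\infty$.

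### 1.4 Consequences for the original model

Suppose $\Lambda_M$ is linear in parameters with independent Gamma priors of shapes above one. The corrected mixing posterior, formula (15) of [E], then has the form (1), because the correction only changes $c$. Theorem 1.3 samples it without a Markov chain. The counts in (1) need not be integers, so the theorem also applies to the binned shapes $Y+\theta\Lambda_M$, conditionally on $\Lambda_M$.

Theorems 1.1 and 1.2 do not cover penalties or images with zero pixels, and the lower bound is proved only for multi-slice designs. The exact sampler can be exponentially costly when $p\gg y_{\min}$. We make no claim of optimal running time; for related Markov chain methods see [GSTY].

## 2 Comparison with the posterior

**Proof of Theorems 1.1 and 1.3(i).** We reduce both statements to one normal form. It consists of a finite measure $y$ on $Z$, a map $a:Z\to\mathbb R^p$ with $\int aa^Tdy=I$, and finitely many vectors $b_j$ such that every $a(z)$ lies in the convex hull of $0$ and the $b_j$. Put

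$$h=\max_j|b_j|^2,\qquad \kappa=\int|a|^4dy+\sum_j|b_j|^4,\qquad s=1+a\cdot x,$$

$$\Omega=\{x:\min_jb_j\cdot x>-1\},\qquad K_\delta=\{x:\max_j|b_j\cdot x|<\delta\},\qquad K=K_{1/2}.$$

The draw $x_b$ minimizes over $\overline\Omega$ the function

$$L_w(x)=\int a\cdot x\,dy-\int\log s\,dw .$$

There are two cases for the random measure $w$ and the target density $\pi$.

* **Case P (Theorem 1.1).** Write $\mathcal I_*=\mathcal I(\lambda_*)$. Take $dy=t\Lambda_{\lambda_*}dz$, $x=\mathcal I_*^{1/2}(\lambda-\lambda_*)$ and $b_j=\mathcal I_*^{-1/2}e_j/\lambda_{*j}$, and replace $a$ by $\mathcal I_*^{-1/2}a/\Lambda_{\lambda_*}$. The convex hull condition follows from nonnegativity of the design and background. Here $w=\sum_kE_k\delta_{z_k}$. The target is $\pi\propto e^{-L_Y}\det\int aa^Ts^{-1}dy$ on the box supporting $\rho_0$. We have $h=v$ and $\kappa\le pv(1+v)$.

* **Case G (Theorem 1.3).** Take $Z=\{1,\dots,d\}$, $x=H^{1/2}(\lambda-\hat\lambda)$ and $a(i)=b_i=H^{-1/2}a_i/s_i(\hat\lambda)$. Stationarity of $\hat\lambda$ gives the linear term of $L_w$. Here $w$ is Gamma with shape $(1+|a|^2)y$, and $\pi\propto e^{-L_y}$ on $\Omega$.

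In both cases it suffices to prove the bound $C\sqrt{h\kappa}$, with $C$ depending on $\Theta$ in case P. We may assume that $h\kappa$ is small. Since $h^3\le h\kappa$, so is $h$, and in particular $h\le1/4$.

We use three lemmas, proved afterwards. The first is a change of variables.

**Lemma 2.1.** *Let $a_1,\dots,a_n$ span $\mathbb R^p$, and let $s_i=a_i\cdot x+r_i$ be positive on an open convex set $\Omega$. Let $w_i\sim\Gamma(\alpha_i)$ be independent, with $\alpha_i>0$, and let $x_b$ minimize $c\cdot x-\sum w_i\log s_i$ over $\overline\Omega$. On the event $x_b\in\Omega$ put $u_i=w_i/s_i(x_b)$. On this event, $(x_b,u)$ has a density on $\Omega\times\{u>0:\sum u_ia_i=c\}$ proportional to*

$$\Big(e^{-c\cdot x}\prod_is_i^{\alpha_i}\Big)\Big(\prod_iu_i^{\alpha_i-1}e^{-r_iu_i}\Big)\det\sum_i\frac{u_i}{s_i}a_ia_i^T . \tag{3}$$

The second turns a local bound on gradients into a global bound.

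**Lemma 2.2.** *Let $\pi$ be a log-concave probability density vanishing outside $\Omega$, with $-\nabla^2\log\pi\succeq c_0I$ on $K$ for some $c_0>0$. Let $q$ be a probability density that is smooth and positive on $K$. Then*

$$\mathrm{TV}(q,\pi)\le C(c_0)\Big(q(K_{1/4}^c)+\int_K|\nabla\log(q/\pi)|\,q\Big).$$

For a measure $\mu$ on $Z$ write $M_\mu=\int aa^Td\mu$ and $H_\mu(x)=\int aa^Ts^{-1}d\mu$. Define

$$G_\mu(x)=-\nabla\log\det H_\mu=\int s^{-2}(a^TH_\mu^{-1}a)\,a\,d\mu,$$

$$G_0(x)=\int s^{-1}|a|^2a\,dy,\qquad g=\int|a|^2a\,dy .$$

Let $\mathcal U$ be the event that $x_b\in\Omega$ and the measure $u=w/s(x_b)$ satisfies $I/2\preceq M_u\preceq2I$. Put $\mathcal V=\mathcal U\cap\{x_b\in K\}$. The third lemma is the main estimate.

**Lemma 2.3.** *The event $\mathcal U\cap\{x_b\in K_{1/4}\}$ has probability at least $1-Ch\kappa$. In case P, so does $\{M_Y\succeq3I/4\}$. Moreover, for each $G\in\{G_u,G_y,G_0\}$,*

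$$\mathbb E\big[\,|G(x_b)-g|^2\,\mathbf 1_{\mathcal V}\big]\le Ch\kappa .$$

We first check that Lemma 2.2 applies to $\pi$. In case G, $L_y$ is convex and $\nabla^2L_y\succeq\frac49I$ on $K$.

In case P the box contains $K$, and $1/(2\Theta^2)\le s\le2\Theta^2$ on the box. There $\nabla^2L_Y\succeq(2\Theta^2)^{-2}M_Y$. Along a unit vector $e$,

$$(\log\det H_y)''\le\operatorname{tr}(H_y^{-1}H_y'')=2\int(a\cdot e)^2s^{-3}\,a^TH_y^{-1}a\,dy\le C_\Theta h .$$

So for small $h$, on the event $M_Y\succeq3I/4$, the density $\pi$ is strongly log-concave on the whole box, with a constant depending only on $\Theta$.

Now work on $\mathcal U$ and condition on $u$, and also on $Y$ in case P. Apply Lemma 2.1 with one row per photon in case P, and to the rows with $y_i>0$ in case G. The conditional density of $x_b$ on $\Omega$ is

$$q_u\propto e^{-L_Y}\det H_u\quad\text{(case P)},\qquad q_u\propto e^{-L_{(1+|a|^2)y}}\det H_u\quad\text{(case G)}.$$

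On $K$, the gradient $\nabla\log(q_u/\pi)$ therefore equals $G_y-G_u$ in case P and $G_0-G_u$ in case G.

Apply Lemma 2.2 to each $q_u$ and average, using convexity of total variation. By Lemma 2.3 the expected distance is at most

$$Ch\kappa+C\,\mathbb E\big[|\nabla\log(q_u/\pi)(x_b)|\,\mathbf 1_{\mathcal V}\big]\le C\sqrt{h\kappa}.\qquad∎$$

**Proof of Lemma 2.1.** Let $A$ have rows $a_i$. The objective is strictly convex, and $x\in\Omega$ minimizes it exactly when $A^T(w/s(x))=c$. Hence $(x,u)\mapsto w=(s_i(x)u_i)_i$ is a bijection from the stated product set onto $\{w>0:x_b\in\Omega\}$.

Let the columns of $O$ be an orthonormal basis of $\ker A^T$. The derivative of the map is $\operatorname{diag}(s)\,[\operatorname{diag}(u/s)A\mid O]$. Multiplying the second factor on the left by $[A\mid O]^T$ gives a block triangular matrix. The Jacobian is thus

$$\det(A^TA)^{-1/2}\ \prod_is_i\ \det\sum_i\frac{u_i}{s_i}a_ia_i^T . \tag{4}$$

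Multiply by the Gamma density and use $\sum_i s_iu_i=c\cdot x+r\cdot u$. ∎

**Proof of Lemma 2.2.** Let $\pi_K$ be $\pi$ conditioned on $K$. By Caffarelli's contraction theorem [C], it is a $c_0^{-1/2}$-Lipschitz image of a standard Gaussian law. It therefore inherits the Gaussian $L^1$ Poincaré inequality

$$\int\Big|f-\int f\,d\pi_K\Big|\,d\pi_K\le C(c_0)\int|\nabla f|\,d\pi_K .$$

Let $\delta$ be the bracket in the lemma. Taking $f=q/\pi_K$ gives $\mathrm{TV}(q,\pi_K)\le C(c_0)\delta$, and hence $\pi_K(K\setminus K_{1/4})\le C(c_0)\delta$. We may assume that the last bound is below $1/2$. It remains to bound $\pi(K^c)$.

We use the following inequality of Lovász and Vempala [LV]. If a log-concave probability is supported on a convex body partitioned into measurable sets $S_1,S_2,S_3$, then

$$\pi(S_3)\ge \operatorname{dist}(S_1,S_2)\,\pi(S_1)\,\pi(S_2).$$

Here $\operatorname{dist}(x,x')=|x-x'||P-P'|/(|P-x||x'-P'|)$, where $P,x,x',P'$ lie in this order on the chord with endpoints $P,P'$.

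Let $x\in K_{1/4}$ and $x'\notin K$ lie in the support. For some $j$, the values of $1+b_j\cdot(\cdot)$ at these points differ by a factor of at least $6/5$. This affine function is nonnegative at $P$ and $P'$, so $\operatorname{dist}(x,x')\ge1/5$. Intersecting the support with growing balls if it is unbounded, we get

$$\pi(K^c)\le5\,\pi(K\setminus K_{1/4})/\pi(K_{1/4})\le C(c_0)\delta.\qquad∎$$

**Proof of Lemma 2.3.** We repeatedly use two consequences of the Cauchy–Schwarz inequality:

$$\Big|\int fa\,d\mu\Big|^2\le\|M_\mu\|\int f^2d\mu,\qquad\Big\|\int faa^Td\mu\Big\|_F^2\le\|M_\mu\|\int f^2|a|^2d\mu . \tag{5}$$

Write $\bar w=\mathbb Ew=(1+\beta|a|^2)y\le2y$, with $\beta=1$ in case G and $\beta=0$ in case P. Put

$$\xi=\int a\,d(w-\bar w),\qquad\Delta=\int aa^Td(w-\bar w),\qquad Q=\int|a|^2aa^Tdy .$$

Then $M_w=I+\beta Q+\Delta$, $Q\preceq hI$, $\operatorname{tr}Q\le\kappa$ and $|g|^2\le\kappa$.

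*Step 1: moments.* The joint cumulant of $\int f_1dw,\dots,\int f_ndw$ is $c_n\int f_1\cdots f_n\,d\bar w$, with $c_n=(n-1)!$ in case G and $c_n=n!$ in case P. Together with (5), this gives

$$\mathbb E|Q\xi|^2+\mathbb E\|M_w-I\|_F^2\le C\kappa,\qquad\mathbb E\Big|\int|a|^2a\,d(w-y)\Big|^2\le Ch\kappa . \tag{6}$$

Expand $\mathbb E|\Delta\xi|^2$ into three pairings and a fourth cumulant. With $a'=a(z')$, it is at most a constant times

$$\Big|\int|a|^2a\,d\bar w\Big|^2+\iint\big(|a|^2(a\cdot a')^2+|a\cdot a'|^3\big)\,dy\,dy'+\int|a|^6dy .$$

This is at most $C\kappa$, because $\int(a\cdot a')^2dy'=|a|^2$ and $2|a\cdot a'|\le|a|^2+|a'|^2$.

The cumulant formula also gives $\mathbb E(a(z)\cdot\xi)^4\le C|a(z)|^4$. We have the size-bias identity

$$\mathbb E\int F(z,w)\,w(dz)=\int\mathbb EF(z,w+\tau\delta_z)\,\bar w(dz),$$

with an independent $\tau\sim\Gamma(1)$ in case G and $\tau\sim\Gamma(2)$ in case P. Adding $\tau\delta_z$ changes $a(z)\cdot\xi$ by $\tau|a(z)|^2$. Therefore

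$$\mathbb E\int(a\cdot\xi)^4dw+\mathbb E\int|a|^2(a\cdot\xi)^2d(w+y)\le C\kappa . \tag{7}$$

In particular $\mathbb ER^2\le C\kappa$, where

$$R^2=\kappa+|Q\xi|^2+|\Delta\xi|^2+\int(a\cdot\xi)^4dw .$$

*Step 2: tails.* Summing the cumulants gives

$$\log\mathbb E\exp\int f\,d(w-\bar w)\le4\int f^2dy\qquad\text{if }|f|\le\tfrac12 . \tag{8}$$

For $b_j\neq0$, take $f=\pm b_j\cdot a/(64|b_j|\sqrt h)$. Markov's inequality gives

$$\mathbb P(|b_j\cdot\xi|\ge\tfrac18)\le2\exp\Big(-\frac1{1024|b_j|\sqrt h}\Big)\le Ch^2|b_j|^4 .$$

Summing over $j$, we obtain $\mathbb P(\xi\notin K_{1/8})\le Ch^2\kappa$.

For independent symmetric matrices $X_i$ one has $\mathbb E\operatorname{tr}\exp\sum X_i\le\operatorname{tr}\exp\sum\log\mathbb Ee^{X_i}$ [T, Lemma 3.4]. If $a$ takes finitely many values, $\Delta$ is a sum of independent multiples of fixed rank-one matrices. Then (8) yields

$$\mathbb E\operatorname{tr}e^{\vartheta\Delta}\le\operatorname{tr}e^{4\vartheta^2Q}\qquad\text{for }|\vartheta|h\le\tfrac12 .$$

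This extends to general $a$ by uniform approximation and Fatou's lemma. It follows that

$$\mathbb E\operatorname{tr}(\cosh\vartheta\Delta-I)\le4\vartheta^2\kappa\, e^{4\vartheta^2h}.$$

Choosing $\vartheta=1/(32h)$ gives

$$\mathbb P(\|\Delta\|>\tfrac14)\le C\kappa h^{-2}e^{-1/(256h)}\le Ch^2\kappa .$$

In case P, (8) also holds for $Y$ in place of $w$. This proves the claim about $M_Y$.

*Step 3: location of the minimizer.* With $\psi(\eta)=\eta-\log(1+\eta)$ we have

$$L_w(x)=\int\psi(a\cdot x)\,dw-x\cdot(\xi+\beta g).$$

Let $\tilde\psi$ be the $C^2$ function equal to $\psi$ on $[-\frac12,\frac12]$ and quadratic on either side. Then $\tilde\psi''\ge4/9$ and $|\tilde\psi'(\eta)-\eta|\le C\eta^2$. Define $\tilde L_w$ on $\mathbb R^p$ by replacing $\psi$ with $\tilde\psi$. Its gradient at $\xi$ is

$$(\beta Q+\Delta)\xi-\beta g+\int\big(\tilde\psi'(a\cdot\xi)-a\cdot\xi\big)a\,dw .$$

Suppose $I/4\preceq M_w\preceq3I$. Then $\nabla^2\tilde L_w\succeq I/9$, and by (5) the gradient above has norm at most $CR$. The minimizer $\tilde x$ of $\tilde L_w$ therefore satisfies

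$$|\tilde x-\xi|\le CR . \tag{9}$$

The two strictly convex objectives agree on the open set $K$. So $x_b=\tilde x$ as soon as either point lies in $K$.

By Steps 1 and 2, with probability at least $1-Ch\kappa$ we have $\|\Delta\|\le1/4$, $\xi\in K_{1/8}$, and $CR\sqrt h<1/8$ for the constant in (9). Then $\frac34I\preceq M_w\preceq\frac32I$ and $x_b\in K_{1/4}$. Hence $\frac35I\preceq M_u\preceq2I$, which proves the first claim.

*Step 4: the three vectors.* On $\mathcal V$ we have $I/4\preceq M_w\preceq3I$, so $|x_b-\xi|\le CR$. Put

$$S=\int|a|^2(a\cdot x_b)^2d(w+y).$$

On $\mathcal V$, $S\le2\int|a|^2(a\cdot\xi)^2d(w+y)+ChR^2$. Thus (7) gives $\mathbb E[S\mathbf 1_{\mathcal V}]\le C\kappa$.

The remaining bounds hold on $\mathcal V$ at $x=x_b$. First, (5) gives $|G_0-g|^2\le ChS$.

Let $\mu\in\{u,y\}$. Then $H_\mu\succeq I/3$, and $\|H_\mu-M_\mu\|_F^2\le CS$ by (5). Moreover

$$G_\mu-\int|a|^2a\,d\mu=\int fa\,d\mu,\qquad f=s^{-2}a^T(H_\mu^{-1}-I)a+(s^{-2}-1)|a|^2,$$

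and $f^2\le Ch\big(|(H_\mu^{-1}-I)a|^2+|a|^2(a\cdot x_b)^2\big)$. Applying (5) again,

$$\Big|G_\mu-\int|a|^2a\,d\mu\Big|^2\le Ch\big(\|H_\mu^{-1}-I\|_F^2+S\big)\le Ch\big(\|M_\mu-I\|_F^2+S\big).$$

For $\mu=y$ this says $|G_y-g|^2\le ChS$. For $\mu=u$, use $w-u=(a\cdot x_b)u$ in (5) to get

$$\|M_u-M_w\|_F^2\le CS,\qquad\Big|\int|a|^2a\,d(u-w)\Big|^2\le ChS .$$

Combining these with (6) gives the bound for $G_u$. ∎

## 3 Non-existence of a prior above the threshold

**Proof of Theorem 1.2.** In this section constants may depend on $A,\nu,\mu$. We have $p^3/N^2\asymp m/t^2$ and $v\asymp1/t$, so the first limit follows from Theorem 1.1. Assume now that $m/t^2\to\infty$.

For any prior, the logarithm of posterior over likelihood is a function of the data plus a function of the image. Its alternating sum over two data sets and two images is therefore zero. We show that the corresponding sum for NPL is large.

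Consider one slice with counts $y$. Let $\ell_y(\lambda)$ be its likelihood. When all counts are positive, let $q_y$ be the density of NPL on the open orthant, which exists by Lemma 2.1. Put $\phi(y,\lambda)=\log(q_y(\lambda)/\ell_y(\lambda))$, $\Lambda_i=\nu_i\,a_i\cdot\mu$, and

$$\mathcal Y_t=\{y\in\mathbb N^d:|y-t\Lambda|\le\sqrt t\},\qquad\mathcal B_t=\{\lambda:|\lambda-\mu|\le1/\sqrt t\}.$$

**Lemma 3.1.** *For almost every $(\nu,\mu)$ there is $\gamma\in(0,1)$ such that the following hold for all large $t$.*

*(a) The joint law of the counts and the NPL draw in one slice is at least $\gamma$ times the product of the uniform laws on $\mathcal Y_t$ and $\mathcal B_t$.*

*(b) If $y,y'\in\mathcal Y_t$ and $\lambda,\lambda'\in\mathcal B_t$ are independent and uniform, then*

$$X=\phi(y,\lambda)-\phi(y,\lambda')-\phi(y',\lambda)+\phi(y',\lambda')$$

*satisfies $\mathbb P(|X|\ge\gamma/t)\ge\gamma$.*

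There are countably many count vectors. So all one-slice NPL laws have densities $f_y$ with respect to a single measure $\chi$, equal to Lebesgue measure plus a finite singular measure.

Fix a prior $\rho$, and let $\dot\rho$ be the density of its absolutely continuous part with respect to $\chi^{\otimes m}$. Let $Z_Y$ be the normalizing constant of the posterior, and set

$$\mathsf R(Y,\lambda)=\frac{\dot\rho(\lambda)}{Z_Y}\prod_{l=1}^m\frac{\ell_{Y_l}(\lambda_l)}{f_{Y_l}(\lambda_l)},$$

with $\mathsf R=0$ if the posterior is undefined. Under the joint law of the data and the NPL draw, $\mathbb E\mathsf R\le1$. For $T>0$ and $\mathcal A=\{|\log\mathsf R|\le T\}$, Markov's inequality gives

$$1-\mathbb E\,\mathrm{TV}=\mathbb E\min(1,\mathsf R)\le2e^{-T}+\mathbb P(\mathcal A). \tag{10}$$

Construct $(Y,Y',\lambda,\lambda')$ independently across slices. With probability $\gamma$ call a slice *free*, and draw its four entries as in Lemma 3.1(b). Otherwise draw $(Y_l,\lambda_l)$ from the normalized remainder in Lemma 3.1(a), and set $Y_l'=Y_l$ and $\lambda_l'=\lambda_l$. Each of the pairs

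$$(Y,\lambda),\quad(Y,\lambda'),\quad(Y',\lambda),\quad(Y',\lambda')$$

then has exactly the joint law of the data and an NPL draw.

Condition on the set of free slices and on the entries of the others. The four variables become independent, with $Y,Y'$ equally distributed and $\lambda,\lambda'$ equally distributed. Two applications of Cauchy–Schwarz, as in the usual count of four-cycles in a bipartite graph, followed by Jensen's inequality give

$$\mathbb P(\text{all four pairs lie in }\mathcal A)\ge\mathbb P(\mathcal A)^4 . \tag{11}$$

On this event take the alternating sum of $\log\mathsf R$. The prior, the normalizing constants and the slices that are not free all cancel. What remains is

$$\Big|\sum_{l\text{ free}}X_l\Big|\le4T . \tag{12}$$

The $X_l$ are independent. They are symmetric, as one sees by exchanging $\lambda_l$ and $\lambda_l'$. With probability $1-o(1)$, at least $\gamma^2m/2$ of them have modulus at least $\gamma/t$.

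Erdős' Littlewood–Offord bound [Er] concerns a sum with independent fair signs in which $n$ terms have modulus at least $\delta$. It states that the sum falls in any given open interval of length $2\delta$ with probability at most $C/\sqrt n$. Conditioning on the moduli, we find that (12) has probability at most

$$o(1)+C(1+Tt)/\sqrt m=o(1).$$

This bound does not involve $\rho$. By (11), $\sup_\rho\mathbb P(\mathcal A)\to0$ for each fixed $T$. Letting $t\to\infty$ and then $T\to\infty$ in (10) completes the proof. ∎

**Proof of Lemma 3.1.** (a) By Stirling's formula, each point of $\mathcal Y_t$ has Poisson probability at least $t^{-d/2}/C$.

Apply Lemma 2.1 with $c=tA^T\nu$ and $r=0$. Let $y\in\mathcal Y_t$, $\lambda\in\mathcal B_t$ and $|u-t\nu|\le\sqrt t$. The corresponding weights satisfy $|w-y|\le C\sqrt t$, so their Gamma density is at least $t^{-d/2}/C$. The Jacobian (4) is at least $t^k/C$. Integrating over this $(d-k)$-dimensional ball of values of $u$ gives $q_y(\lambda)\ge t^{k/2}/C$.

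Since $\mathcal Y_t$ has order $t^{d/2}$ points and $\mathcal B_t$ has volume of order $t^{-k/2}$, (a) follows.

(b) Put $\mathcal D(u,\lambda)=\det\sum_iu_ia_ia_i^T/(a_i\cdot\lambda)$. Write $y=t\Lambda+\sqrt t\,\zeta$, and $u=t\nu+\sqrt t\,\xi$ with $\xi\in\ker A^T$. By (3),

$$\phi(y,\lambda)=\mathrm{const}(y)+\log\mathbb E_y\,\mathcal D(\nu+\xi/\sqrt t,\lambda),$$

where under $\mathbb E_y$ the vector $\xi$ has unnormalized log-density

$$\sum_i(y_i-1)\log\Big(1+\frac{\xi_i}{\nu_i\sqrt t}\Big)=\sum_i\frac{\zeta_i\xi_i}{\nu_i}-\frac12\sum_i\frac{\Lambda_i\xi_i^2}{\nu_i^2}+o(1).$$

The term of order $\sqrt t$ vanishes because $\sum_i(a_i\cdot\mu)\xi_i=0$.

The convergence is uniform for $|\zeta|\le1$ and $\xi$ in compact sets. The left side is concave, so the densities have uniform exponential tails. Hence all moments of $\xi$ stay bounded, and $\mathbb E_y\xi=P\zeta+o(1)$. Here $P\zeta$ is the maximizer of the limiting quadratic over $\ker A^T$. The map $P$ is linear and onto $\ker A^T$.

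Define $W\xi=\nabla_\lambda\partial_\xi\log\mathcal D(\nu,\mu)$, where $\partial_\xi$ is the directional derivative in the first argument. Since $\mathcal D$ is a polynomial in $u$ and is smooth near $\lambda=\mu$,

$$\nabla_\lambda\phi(y,\lambda)=\nabla_\lambda\log\mathcal D(\nu,\lambda)+t^{-1/2}\big(WP\zeta+o(1)\big)$$

uniformly on $\mathcal Y_t\times\mathcal B_t$. Writing $\lambda=\mu+x/\sqrt t$ and integrating from $\lambda'$ to $\lambda$, we get

$$tX=(x-x')\cdot WP(\zeta-\zeta')+o(1).$$

The four vectors converge in law to independent uniform points of unit balls. So (b) holds whenever $W$ is not identically zero on $\ker A^T$.

It remains to check that this is the generic case. By the assumption on $A$, after reordering the rows and changing linear coordinates, the first $k$ rows are the standard basis and row $k+1$ is a vector $b$ with at least two nonzero entries. Then $\xi=(-b,1,0,\dots,0)$ lies in $\ker A^T$. At $u=(u_1,\dots,u_k,0,\dots,0)$,

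$$\partial_\xi\log\mathcal D(u,\lambda)=\frac{\sum_{i\le k}b_i^2\lambda_i/u_i}{\sum_{i\le k}b_i\lambda_i}-\sum_{i\le k}\frac{b_i}{u_i}.$$

This depends on $\lambda$ whenever the nonzero numbers $b_i/u_i$ are not all equal. Thus $\nabla_\lambda\partial_\xi\log\mathcal D$ is a rational function of $(u,\lambda)$ that is not identically zero. Its zero set has Lebesgue measure zero. ∎

## 4 Construction of the exact sampler

**Proof of Theorem 1.3(ii).** Use the normal form of case G, with sums and products over the rows with $y_i>0$. Put $\sigma_i=y_ih_i$ and

$$\Psi(\tau)=\log\det\sum_iy_ie^{\tau_i}a_ia_i^T-\sum_i\sigma_i\tau_i .$$

Then $\omega=e^{-\Psi(\tau)}$ at $\tau_i=\log(w_i/y_i)-2\log s_i(x_b)$. By the Cauchy–Binet formula the determinant is a nonnegative combination of exponentials of linear functions, so $\Psi$ is convex. Since $\Psi(0)=0$ and $\nabla\Psi(0)=0$, we get $\omega\le1$.

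In the variables $(x,u)$, $\omega$ is a constant times $\prod_i(u_i/s_i)^{\sigma_i}/\det H_u(x)$. Multiply (3), with $\alpha_i=y_i+\sigma_i$, by $\omega$. The determinant cancels, leaving $e^{-L_y(x)}$ times a function of $u$ on a product set. Hence accepted draws have law $\Pi$.

Now let $y_{\min}\ge2$, so that $x_b\in\Omega$ always. By Jensen's inequality it suffices to show that $\mathbb E\Psi(\tau)\le Cp/y_{\min}$. By convexity,

$$2\Psi(\tau)\le\Psi\big(2\log(w/y)\big)+\Psi\big(-4\log s(x_b)\big). \tag{13}$$

The inequality $\log\det M\le\operatorname{tr}M-p$ gives $\Psi(\tau')\le\sum_i\sigma_i(e^{\tau'_i}-1-\tau'_i)$ for every $\tau'$. The shape of $w_i$ lies in $[y_i,y_i+1]$, so $\mathbb E(w_i/y_i)^2\le1+4/y_i$ and $\mathbb E\log(w_i/y_i)\ge-1/y_i$. The first term in (13) therefore has mean at most $6p/y_{\min}$.

For the second term, let $P$ be the orthogonal projection onto the range of the matrix with rows $(y_ie^{\tau'_i})^{1/2}a_i$. At $\tau'$ we have

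$$\partial_i\Psi=P_{ii}-\sigma_i\in[-1,1],\qquad\nabla^2\Psi=\operatorname{diag}(P_{ii})-(P_{ij}^2)_{ij}\preceq I .$$

Treating small and large coordinates separately gives $\Psi(\tau')\le\sum_i\min(|\tau'_i|^2,|\tau'_i|)$. The second term in (13) is thus at most

$$C\sum_i\psi(a_i\cdot x_b)\le CL_y(x_b)/y_{\min}.$$

Finally we show that $\mathbb EL_y(x_b)\le6p$. By (3) and Cauchy–Binet, the density of $x_b$ is a mixture of densities proportional to $e^{-V_J}$, where $J$ is a set of $p$ rows and

$$V_J=L_y-\sum_i(\sigma_i-\mathbf 1_J(i))\log s_i .$$

Each $V_J$ is convex, $V_J(0)=0$, and $e^{-V_J}$ vanishes on $\partial\Omega$. Under that density, integration by parts gives $\mathbb EV_J\le\mathbb E[x\cdot\nabla V_J]=p$.

We have $|\log s_i|\le\psi(s_i-1)+1$, $|\sigma_i-\mathbf 1_J(i)|\le y_i/2$ and $\sum_i|\sigma_i-\mathbf 1_J(i)|\le2p$. Hence $V_J\ge L_y/2-2p$, and so $\mathbb EL_y\le6p$ in every component. ∎
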